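\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Kron Reduction of $p$-Conductances\\via Diffused Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

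\begin{abstract}
Laplace learning is linear in the labels, and its optimal energy is the energy of a graph on the labeled nodes, the Kron reduction. We determine how much of this structure survives in $p$-Laplace and $p$-conductance learning for $1<p<\infty$. Every weighted graph with $k$ labeled nodes admits a graph on those nodes and a stochastic matrix with the following properties. The small graph approximates every $p$-conductance between label measures, and the matrix extends every labeling to a potential of nearly minimal energy, both within a factor
\[
O_p\big((\log k/\log\log k)^{|1/2-1/p|}\big).
\]
No linear extension rule achieves a smaller order. For $p<2$ no graph on the labeled nodes does either, and for $p>2$ we determine the exponent for the graph alone within a factor of two. The upper bound comes from a new theorem on extending Lipschitz maps from $k$ points of $L_p$ into $L_r$, proved by diffusing the labels along a reversible random walk. For $1<p<2$ and $r=2$ it improves the 1984 bound of Marcus and Pisier to the optimal order. For $r>2$ it improves the known exponent of $\log k$.

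{\footnotesize \textbf{\texttt{Keywords:}} semi-supervised learning, graph $p$-Laplacian, Kron reduction, vertex sparsifiers, Lipschitz extension}

{\footnotesize \textbf{\texttt{MSC2020:}} 68R12, 46B85, 05C21, 60G42}
\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning extends labels from a small set $T$ of nodes to the rest of a connected weighted graph $G=(V,E,w)$. For $\phi\in\R^V$ write
\[
\cE_G(\phi)=\sum_{\{i,j\}\in E}w_{ij}|\phi_i-\phi_j|^p .
\]
Given labels $y\in\R^T$, Laplace learning \cite{ZGL} (for $p=2$) and $p$-Laplace learning \cite{ElA,FCL} solve
\begin{equation}\label{eq:S}
\cS(y)=\min\{\cE_G(\phi):\phi|_T=y\}.
\end{equation}
Robertson, Holtz, Wan, Mishne and Cloninger \cite{RHWMC} model two classes by probability measures $\mu,\nu$ and solve instead the $p$-conductance program
\begin{equation}\label{eq:C}
\cC_p^G(\mu,\nu)=\min\{\cE_G(\phi)^{1/p}:\phi^T(\mu-\nu)=1\},
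\end{equation}
which generalizes Poisson learning \cite{CCTS}. They relate it to minimum cuts at $p=1$, to effective resistance at $p=2$, and to Wasserstein distance at $p=\infty$. They also find that diffusing the labels before solving improves accuracy.

At $p=2$ the unlabeled nodes can be eliminated once and for all. The minimizer of \eqref{eq:S} is $\Pi y$, where the stochastic matrix $\Pi$ records where the random walk first hits $T$. Moreover $\cS=\cE_H$ for a weighted graph $H$ on $T$, called the Kron reduction of $G$ \cite{DB}. Every conductance between label measures can thus be computed on $|T|$ nodes. For $p\ne2$ the minimizer is nonlinear in $y$, and exact reduction fails already for three labeled nodes \cite{Three}. This leaves two quantitative questions. How much of the effect of the unlabeled data can a graph on the labeled nodes capture? How much does a nonlinear method gain over the best linear rule, such as Laplace learning on a well reweighted graph \cite{SOZ,CS}?

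The first question has been studied at $p=1$ under the name of vertex cut sparsification \cite{Moitra}. There, Makarychev and Makarychev \cite{MM} identified the optimal loss with a Lipschitz extension constant. Linear substitutes for $p$-norm minimization appear in oblivious routing, where a loss of $O(\log|V|)$ is known \cite{ER}, and in Sobolev extension on trees \cite{FK}.

We will need Lipschitz extension from $k$ points of $L_p$ into $L_r$, a problem that goes back to Johnson and Lindenstrauss \cite{JL}; see \cite{NRab} for an account of the known bounds. For $1<r\le2\le p<\infty$ the loss is constant \cite{Ball,NPSS}. For $1<p,r\le2$ it is $O((\log k)^{1/p-1/2})$ \cite{MP,MN}, and at least of order $(\log k/\log\log k)^{1/p-1/2}$ \cite{FJS,MM,NRab}. For $r>2$ the best upper bounds that we know of do not use the geometry of the target. They are $O((\log k)^{1/p})$ for $1<p\le2$ \cite{LN} and $O(\sqrt{\log k})$ for $2<p<\infty$ \cite{NRen}. The known lower bound in that range is a power of $\log k$ with exponent $(r-2)/r^2$, up to factors of $\log\log k$ \cite{Naor}.

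\subsection{Contributions}

Let $k=|T|\ge3$ and
\[
\kappa(k)=\frac{\log k}{\log\log k}.
\]
We look for a graph $H$ on $T$ and a stochastic matrix $\Pi$ that extends labels from $T$ to $V$, such that
\begin{equation}\label{eq:kron}\tag{K}
\cS(y)\le\cE_G(\Pi y)\le\cE_H(y)\le Q^p\,\cS(y)\qquad\text{for all }y\in\R^T .
\end{equation}
Our main result is that, for every $1<p<\infty$, the best $Q$ that works for all graphs has order exactly $\kappa(k)^{|1/2-1/p|}$. In particular it does not depend on the number of unlabeled nodes. Our contributions are as follows.

\begin{itemize}
\item In \cref{sub:relate} we show that \eqref{eq:kron} reduces $p$-conductance learning to a problem on $k$ nodes (\cref{prop:cond}). We then relate \eqref{eq:kron} to Lipschitz extension (\cref{prop:dict}).
\item In \cref{sub:bounds} we determine the optimal order of $Q$ (\cref{thm:main}). This order is optimal for the linear rule alone, and for $p\le2$ also for the graph alone. For $p>2$ we bound the loss of the graph alone from below (\cref{thm:graph}), which raises the exponent $(p-2)/p^2$ of \cite{Naor} to $(p-2)/(4(p-1))$.
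\item In \cref{sec:ext} we prove that a Lipschitz map from $k$ points of $L_p$ into $L_r$ extends, with values in the convex hull of its range, at a loss of
\[
O\big(\kappa(k)^{(1/p-1/2)_++(1/2-1/r)_+}\big)
\]
(\cref{thm:ext}). This is optimal for $1<p,r\le2$. For $r>2$ it lowers the exponents of \cite{LN,NRen} by $1/r$.
\end{itemize}

\section{Theoretical analysis of Kron reductions}\label{sec:kron}

Throughout, $1<p,r<\infty$ and $p'=p/(p-1)$. The symbol $\ell_p$ denotes a finite-dimensional $\ell_p$ space of unspecified dimension, and balls are closed. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $p$ and $r$ and may change between occurrences. We call the nodes of $T$ \emph{terminals}, and write $\mathsf P(T)$ for the probability measures on $T$. The proofs for this section are in \cref{app:A}.

\begin{definition}
Let $Q\ge1$.
\begin{itemize}
\item A \emph{reduced graph} of quality $Q$ is a graph $H$ on $T$, with nonnegative weights, such that $\cS\le\cE_H\le Q^p\cS$.
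\item A \emph{linear rule} of quality $Q$ is a matrix $\Pi\in\R^{V\times T}$ such that $(\Pi y)|_T=y$ and $\cE_G(\Pi y)\le Q^p\cS(y)$ for all $y$.
\item A \emph{Kron reduction} of quality $Q$ is a pair $(H,\Pi)$ satisfying \eqref{eq:kron}, where $\Pi$ is row-stochastic and $(\Pi y)|_T=y$ for all $y$.
\end{itemize}
Let $\mathsf R_p(k)$, $\mathsf L_p(k)$ and $\mathsf K_p(k)$, respectively, be the infimum of those $Q$ for which every connected weighted graph with $k$ terminals has such an object.
\end{definition}

A Kron reduction contains both of the other objects, so $\max\{\mathsf R_p(k),\mathsf L_p(k)\}\le\mathsf K_p(k)$.

\subsection{Relating Kron reductions to other problems}\label{sub:relate}

Reduced graphs are exactly the graphs that approximate all conductances between label measures.

\begin{proposition}\label{prop:cond}
A graph $H$ on $T$ is a reduced graph of quality $Q$ if and only if
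\[
\cC_p^G(\mu,\nu)\le\cC_p^H(\mu,\nu)\le Q\,\cC_p^G(\mu,\nu)\qquad\text{for all distinct }\mu,\nu\in\mathsf P(T).
\]
If $(H,\Pi)$ is a Kron reduction of quality $Q$ and $y$ is a minimizer for $\cC_p^H(\mu,\nu)$, then $\Pi y$ is feasible for \eqref{eq:C} and $\cE_G(\Pi y)^{1/p}\le Q\,\cC_p^G(\mu,\nu)$.
\end{proposition}

The one-vs-all program of \cite{RHWMC} separates over the classes, so a single pair $(H,\Pi)$ serves any number of classes. The next statement connects our three constants to Lipschitz extension. It adapts the minimax argument of \cite{MM}.

\begin{proposition}\label{prop:dict}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that every $1$-Lipschitz map from at most $k$ points of $\ell_p$ into $\ell_p$ has a $Q$-Lipschitz extension to the whole space with values in the convex hull of its range. Then $\mathsf K_p(k)\le Q$.
\item[(b)] Let $Q>\mathsf L_p(k)$, let $Y\subseteq\ell_p^d$ be a subspace, and let $T\subset Y$ have $k$ points. Then some $Q$-Lipschitz map $\ell_p^d\to Y$ fixes $T$ pointwise.
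\item[(c)] Let $Q>\mathsf R_p(k)$, let $Y\subset L_p$ be a finite-dimensional subspace, and let $T\subset Y$ have $k$ points. Then every $1$-Lipschitz map $T\to\ell_p$ has a $Q$-Lipschitz extension to $Y$.
\end{enumerate}
\end{proposition}

\subsection{The optimal quality}\label{sub:bounds}

\begin{theorem}[Optimal Kron reduction]\label{thm:main}
For every $1<p<\infty$ and all $k\ge3$,
\[
\mathsf K_p(k)\asymp\mathsf L_p(k)\asymp\Big(\frac{\log k}{\log\log k}\Big)^{|1/2-1/p|}.
\]
If $1<p\le2$, then $\mathsf R_p(k)$ has the same order.
\end{theorem}

Thus one fixed averaging rule competes with $p$-Laplace learning on all labelings at once, and the theorem gives the exact worst-case price of linearity. The main new ingredient is the upper bound. The lower bounds combine classical subspaces of Sobczyk \cite{Sob} and Kashin \cite{Kas} with a discretization argument in the style of \cite{FJS,MM}.

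For $p>2$ one might hope to do much better with a reduced graph that comes with no linear rule. A power of $\log k$ is still lost.

\begin{theorem}[Reduced graphs for $p>2$]\label{thm:graph}
For every $2<p<\infty$ and all sufficiently large $k$,
\[
c\Big(\frac{\log k}{(\log\log k)^2}\Big)^{\frac{p-2}{4(p-1)}}\le\mathsf R_p(k)\le C\Big(\frac{\log k}{\log\log k}\Big)^{\frac{p-2}{2p}} .
\]
\end{theorem}

\begin{remark}
The two exponents are within a factor of two of each other, and we do not know which is correct, if either. The lower bound is witnessed by a map from a subset of Hilbert space into $\ell_p$. Like the example of \cite{Naor}, it applies a scalar nonlinearity coordinatewise. The improvement comes from using a redundant frame in place of a basis.
\end{remark}

\section{Lipschitz extension via diffused labels}\label{sec:ext}

For $1<r<\infty$ put
\[
\gamma_r=(1/2-1/r)_+,\qquad\text{and let}\qquad\gamma=\gamma_{p'}+\gamma_r .
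\]
Note that $\gamma_{p'}=(1/p-1/2)_+$, and that $\gamma=|1/2-1/p|$ when $r=p$. The proofs for this section are in \cref{app:B}.

\begin{theorem}[Extension from $k$ points]\label{thm:ext}
Let $k\ge3$, let $T\subset\ell_p$ have at most $k$ points, and let $f:T\to\ell_r$ be $1$-Lipschitz. Then $f$ extends to a map $F:\ell_p\to\conv f(T)$ with Lipschitz constant at most $C\kappa(k)^\gamma$.
\end{theorem}

Finite-dimensional subspaces of $L_p$ embed into finite-dimensional $\ell_p$ spaces with distortion arbitrarily close to one, and $\conv f(T)$ is compact. So the same bound holds for maps from subsets of $L_p$ into $L_r$.

We work in the Markov chain framework of Ball \cite{Ball}. The plan is to regard $f$ as a vector of labels and diffuse it along a random walk. We then need to bound how far the walk travels and how steep the diffused labels are. One martingale inequality gives both bounds.

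\subsection{Martingales with few terminal values}

For $r>2$, the space $\ell_r$ has martingale cotype $r$ and no better. The next lemma shows that a martingale with few possible terminal values nevertheless satisfies a cotype~$2$ estimate, with a small loss.

\begin{lemma}\label{lem:mart}
Let $(\cF_s)_{s=0}^t$ be a filtration on a finite probability space. Let $\Theta$ be a random vector with $\|\Theta\|_r\le1$ that vanishes outside an event $A$ of probability $\pi>0$. Suppose that $\Theta$ takes at most $e^\lambda$ values on the intersection of $A$ with each atom of $\cF_0$, where $\lambda\ge1$. Then the differences $\Delta_s\Theta=\E[\Theta|\cF_s]-\E[\Theta|\cF_{s-1}]$ satisfy
\[
\sum_{s=1}^t\E\|\Delta_s\Theta\|_r\le C\pi\sqrt t\,\Big(\lambda^{\gamma_r}+\sqrt{\log(1/\pi)}\Big).
\]
\end{lemma}

Entropy has been used to bound gradients of heat kernels before, for example in \cite{BDKY}. Here, entropy alone would give $\lambda^{1/2}$. We obtain $\lambda^{1/2-1/r}$ by adding to it a second convex function adapted to $\ell_r$.

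\subsection{Diffusion at a single scale}

\begin{proposition}\label{prop:single}
Let $\Lambda\ge1$, and let $N\subset\ell_p$ be a finite set with
\begin{equation}\label{eq:growth}
|N\cap B(z,2^j)|\le\exp(2^j\Lambda)\qquad\text{for all }z\in N\text{ and all integers }j\ge0.
\end{equation}
Let $S\subset\ell_p$ be finite, and let $\sigma:S\to N$ satisfy $\|x-\sigma(x)\|_p\le4$. Let $(Z_s)$ be a stationary reversible Markov chain on $S$ whose transition matrix $P$ has $P(x,x)\ge1/2$, and whose steps have length at most $\epsilon$, where $0<\epsilon\le\Lambda^{-1/2}$. Let $f:N\to\ell_r$ be $1$-Lipschitz and put $g=f\circ\sigma$. Then for some integer $u\ge0$ the diffused labels $F=P^ug$ satisfy
\[
\E\|F(Z_0)-g(Z_0)\|_r\le C,\qquad \E\|F(Z_1)-F(Z_0)\|_r\le C\Lambda^\gamma\epsilon .
\]
\end{proposition}

The proof applies \cref{lem:mart} twice. Applied in $\ell_{p'}$, together with the forward--backward martingale decomposition used in \cite{NPSS}, it shows that the walk moves a bounded distance in $t\approx\epsilon^{-2}\Lambda^{-2\gamma_{p'}}$ steps. Applied in $\ell_r$, it shows that at some time before $t$ the diffused labels change by about $\Lambda^{\gamma_r}/\sqrt t$ per step, or less.

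\subsection{Averaging over scales}

Condition \eqref{eq:growth} always holds with $\Lambda=\log k$. To gain the factor $\log\log k$, we follow an idea of Lee and Naor \cite{LN} and average over many scales. The logarithmic growth ratios of the balls around a terminal sum to at most $\log k$. So among $L$ consecutive scales, half have growth $O(\log k/L)$. At a point $x$ we average the diffused labels over the good scales between $\dist(x,T)$ and $2^L\dist(x,T)$. The gluing costs $O(4^L)$, which allows $L$ of order $\log\log k$.

\section{Conclusion}

We have shown that, up to a factor of order $(\log k/\log\log k)^{|1/2-1/p|}$, the unlabeled data enter $p$-Laplace and $p$-conductance learning only through a graph on the labeled nodes and a stochastic matrix. This order cannot be improved. The guarantee concerns energies and conductances, and does not by itself bound classification error. The following questions remain open.
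\begin{itemize}
\item What is the exponent of $\log k$ in $\mathsf R_p(k)$ for $p>2$?
\item Can a Kron reduction of optimal quality be computed in polynomial time? Our minimax argument proves existence only.
\item How many auxiliary nodes does a reduced graph need in order to have quality $1+\varepsilon$?
\end{itemize}

\appendix

\section{Proofs from \Cref{sec:kron}}\label{app:A}

\begin{proof}[Proof of \cref{prop:cond}]
For $\mu,\nu\in\mathsf P(T)$ we have $\cC_p^G(\mu,\nu)^p=\min\{\cS(y):y^T(\mu-\nu)=1\}$. The function $\cS^{1/p}$ is a norm on $\R^T$ modulo constants, so $1/\cC_p^G(\mu,\nu)$ is the dual norm of $\mu-\nu$. Either of the two conditions forces $H$ to be connected, and then the same holds for $\cE_H^{1/p}$ and $\cC_p^H$. Every nonzero vector with zero sum is a positive multiple of some $\mu-\nu$. Inequalities between two norms are equivalent to the reversed inequalities between their duals, which proves the equivalence. The last claim follows from $(\Pi y)|_T=y$ and \eqref{eq:kron}.
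\end{proof}

We use the following standard separation argument several times.

\begin{lemma}\label{lem:sep}
Let $Y$ and $Z$ be finite-dimensional normed spaces. Let $T\subset Y$ be finite and nonempty, let $K\subseteq Z$ be closed and convex, and let $f:T\to K$. Fix $s\ge1$. Suppose that for every finite $V$ with $T\subseteq V\subset Y$, and all positive weights $m_{uv}$ on the pairs of $V$, some extension $F:V\to K$ of $f$ satisfies
\[
\sum m_{uv}\|F(u)-F(v)\|^s\le Q^s\sum m_{uv}\|u-v\|^s .
\]
Then $f$ has a $Q$-Lipschitz extension $Y\to K$.
\end{lemma}

\begin{proof}
Fix $V$. Consider the set of vectors $(z_{uv})$ such that $z_{uv}\ge\|F(u)-F(v)\|^s$ for all pairs, for some extension $F:V\to K$. This set is closed, convex and upward closed. If it did not contain $(Q^s\|u-v\|^s)$, a vector of nonnegative weights would separate the two strictly. Increasing the weights slightly would make them positive and keep the separation, contrary to the hypothesis. So $f$ has a $Q$-Lipschitz extension to every finite $V$. The value of such an extension at a given point lies in a compact set independent of $V$, and Tychonoff's theorem gives an extension to $Y$.
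\end{proof}

\begin{proof}[Proof of \cref{prop:dict}]
For a vector-valued function, let $\cE_G$ denote the sum of the energies of its coordinates.

\textbf{(a)} Let $\Pi$ range over the row-stochastic matrices with $(\Pi y)|_T=y$, and let $h$ range over the nonnegative weights on pairs of terminals. The first inequality in \eqref{eq:kron} is automatic. The other two are equivalent to the convex constraints
\[
\cE_G(\Pi y)-\cE_h(y)\le0\quad(y\in\R^T),\qquad \cE_h(\phi|_T)-Q^p\cE_G(\phi)\le0\quad(\phi\in\R^V)
\]
on $(\Pi,h)$. The constraints in which $\phi$ is the indicator of a terminal bound $h$. By compactness it suffices to satisfy an arbitrary finite family of constraints that includes these.

Suppose that such a family is infeasible. Then the maximum of its left-hand sides has a positive minimum. By the minimax theorem, some convex combination of them is positive for all $(\Pi,h)$. Absorb the coefficients into the vectors $y$ and $\phi$ by homogeneity, and collect these vectors as the coordinates of maps $f:T\to\ell_p$ and $X:V\to\ell_p$. Then
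\begin{equation}\label{eq:alt}
\cE_G(\Pi f)-\cE_h(f)+\cE_h(X|_T)-Q^p\cE_G(X)>0\qquad\text{for all }(\Pi,h).
\end{equation}
Letting a single weight $h_{ij}$ tend to infinity gives $\|f_i-f_j\|_p\le\|X_i-X_j\|_p$ for $i,j\in T$. Hence $X_i\mapsto f_i$ is a well-defined $1$-Lipschitz map on $X(T)$. Let $F$ be a $Q$-Lipschitz extension of it with values in $\conv f(T)$. Choose the rows of $\Pi$ so that $(\Pi f)_v=F(X_v)$, with the required rows at the terminals. Then $\cE_G(\Pi f)\le Q^p\cE_G(X)$, which contradicts \eqref{eq:alt} with $h=0$.

For the other two parts, take $V$ and $m$ as in \cref{lem:sep}. Let $G$ be the complete graph on $V$ with weights $m$ and terminals $T$, and let $X$ be the inclusion map of $V$.

\textbf{(b)} Let $\Pi$ be a linear rule of quality $Q$. The map $F=\Pi(X|_T)$ takes values in $Y$, fixes $T$, and satisfies $\cE_G(F)\le Q^p\cE_G(X)$. Apply \cref{lem:sep} with $s=p$.

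\textbf{(c)} Let $H$ be a reduced graph of quality $Q$, and let $f:T\to\ell_p$ be $1$-Lipschitz. Extend each coordinate of $f$ by a minimizer of \eqref{eq:S}. The resulting map $F$ satisfies
\[
\cE_G(F)\le\cE_H(f)\le\cE_H(X|_T)\le Q^p\cE_G(X),
\]
where the energies of the $L_p$-valued map $X$ are integrals over its coordinates. Apply \cref{lem:sep} with $s=p$.
\end{proof}

\subsection{Proofs of the optimal bounds}

The upper bounds in \cref{thm:main,thm:graph} follow from \cref{prop:dict}(a) and \cref{thm:ext} with $r=p$. For the lower bounds we may assume that $k$ is large and $p\ne2$, since every quality is at least one. Let $d$ be the largest power of two with $d^{3d}\le k$, so that $d\asymp\kappa(k)$. We write $|\cdot|$ for the Euclidean norm.

\begin{lemma}\label{lem:avg}
Let $Y\subset\R^d$ be a subspace of dimension $d/2$, with $d$ large. There is a set $T\subset Y$ of $k$ points with the following property. If $F:\R^d\to Y$ fixes $T$ and is $d$-Lipschitz in the Euclidean norm, then some average $A$ of the Jacobians of $F$ has $\tr A\ge d/4$.
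\end{lemma}

\begin{proof}
Let $T$ contain a $d^{-3}$-net of the Euclidean ball of radius $d$ in $Y$. Such a net needs at most $(1+2d^4)^{d/2}\le k$ points. Let $x$ be a standard Gaussian vector in $Y$, and let $z$ be $d^{-4}$ times an independent standard Gaussian vector in $Y^\perp$. The law of $x+z$ has a density, so $A=\E\,DF(x+z)$ is defined. Since $A$ has range in $Y$, Gaussian integration by parts gives
\[
\tr A=\tr(A|_Y)=\E\langle F(x+z),x\rangle .
\]
We also have
\[
|F(x+z)-x|\le d|z|+(d+1)\dist(x,T)\le d|z|+(d+1)\big(d^{-3}+(|x|-d)_+\big),
\]
and the right-hand side tends to zero in $L_2$ as $d\to\infty$. Hence $\tr A\ge d/2-o(\sqrt d)$.
\end{proof}

The matrix $A$ inherits every Lipschitz bound of $F$, for any pair of norms, as a bound on its operator norm.

\begin{proof}[Proof of the lower bounds in \cref{thm:main}]
In both parts we may assume $Q\le\sqrt d$, since otherwise there is nothing to prove.

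\textbf{(1) Linear rules.} Let $Q>\mathsf L_p(k)$. Let $U$ be the Sylvester--Hadamard matrix with entries $\pm d^{-1/2}$. It is symmetric and orthogonal and has trace zero, so $Y=\ker(U-I)$ has dimension $d/2$. Take $T$ from \cref{lem:avg} and $F$ from \cref{prop:dict}(b). The Euclidean Lipschitz constant of $F$ is at most $Q\sqrt d\le d$. So we obtain a matrix $A$ with $\|A\|_{p\to p}\le Q$, $UA=A$ and $\tr A\ge d/4$.

If $p>2$, then
\[
d/4\le\tr(AU)=\sum_i\langle e_i,AUe_i\rangle\le Q\sum_i\|Ue_i\|_p=Q\,d\cdot d^{1/p-1/2}.
\]
If $p<2$, then
\[
d/4\le\tr(UA)=\sum_i\langle Ue_i,Ae_i\rangle\le Q\sum_i\|Ue_i\|_{p'}=Q\,d\cdot d^{1/2-1/p}.
\]
In both cases $Q\ge\frac14d^{|1/2-1/p|}$.

\textbf{(2) Reduced graphs for $p<2$.} Let $Q>\mathsf R_p(k)$. Kashin's theorem \cite{Kas} gives a subspace $Y\subset\R^d$ of dimension $d/2$ on which $|x|\le C_0d^{-1/2}\|x\|_1$, with $C_0$ absolute. Thus $|x|\le\beta\|x\|_p$ on $Y$, where $\beta=C_0d^{1/2-1/p}$.

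Define $J:\R^d\to L_p(\{\pm1\}^d)$ by $(Jx)(\varepsilon)=\langle x,\varepsilon\rangle$, and define $J^*\psi=\E[\psi(\varepsilon)\varepsilon]$. Then $J^*J=I$ and $\|Jx\|_p\le|x|$. Khintchine's inequality in $L_{p'}$ gives $|J^*\psi|\le C\|\psi\|_p$.

Take $T$ from \cref{lem:avg}. The map $\beta^{-1}J$ is $1$-Lipschitz on $T\subset\ell_p^d$, so by \cref{prop:dict}(c) it has a $Q$-Lipschitz extension $\widetilde F$ to $\ell_p^d$. Let $F$ be $\beta J^*\widetilde F$ followed by the orthogonal projection onto $Y$. Then $F$ fixes $T$ and is $C\beta Q$-Lipschitz from $\ell_p^d$ to $\ell_2^d$. Its Euclidean Lipschitz constant is at most $CQ\le d$, so \cref{lem:avg} applies and gives
\[
d/4\le\tr A\le\sum_i|Ae_i|\le C\beta Qd .
\]
Hence $Q\ge c\,d^{1/p-1/2}$.
\end{proof}

\begin{proof}[Proof of the lower bound in \cref{thm:graph}]
Put
\[
s=\lfloor d/\log d\rfloor,\qquad\tau=s^{-\frac{p}{4(p-1)}},\qquad M=\lceil\tau^{-p}\rceil,\qquad Q_0=\tau^{-\frac{p-2}{p}}=s^{\frac{p-2}{4(p-1)}} .
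\]
Then $s\le M\le d^p$. Since $s\asymp\log k/(\log\log k)^2$, it suffices to show that $Q\ge cQ_0$ whenever $Q>\mathsf R_p(k)$.

\textbf{(1) A frame.} There are unit vectors $\xi_1,\dots,\xi_M\in\R^d$ such that
\begin{equation}\label{eq:rip}
\sum_{j\in I}\langle\xi_j,z\rangle^2\le C|z|^2\qquad\text{for all }z\in\R^d\text{ and all }I\text{ with }|I|=s .
\end{equation}
Indeed, take independent random sign vectors divided by $\sqrt d$. An $s\times d$ matrix of random signs has norm greater than $C(\sqrt d+u)$ with probability at most $2e^{-u^2}$ \cite[Theorem 4.4.5]{Ver}. There are at most $M^s\le e^{pd}$ sets $I$, so a union bound with $u=C\sqrt d$ proves \eqref{eq:rip}.

\textbf{(2) The map.} Define $f:\R^d\to\ell_p^M$ by letting $f_j(x)$ be $Q_0$ times the truncation of $\langle\xi_j,x\rangle$ to $[-\tau,\tau]$. Fix $x,y$ and put $z=x-y$. By \eqref{eq:rip}, the $s$ largest of the numbers $\langle\xi_j,z\rangle^2$ sum to at most $C|z|^2$, and each of the others is at most $C|z|^2/s$. Therefore
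\[
\|f(x)-f(y)\|_p^p\le CQ_0^p\big(\tau^{p-2}|z|^2+Ms^{-p/2}|z|^p\big)\le C\big(|z|^2+|z|^p\big),
\]
because $Q_0^p\tau^{p-2}=1$ and $\tau^{-p}s^{-p/2}=\tau^{p-2}$. Thus $\|f(x)-f(y)\|_p\le C_1\max\{1,|x-y|\}$ for a constant $C_1$.

Let $T\subset\R^d$ be a $1$-separated set of $k$ points that contains a maximal $1$-separated subset of the ball of radius $\sqrt d$. This is possible because $(1+2\sqrt d)^d\le k$. Then $f|_T$ is $C_1$-Lipschitz. Since $\ell_2^d$ embeds isometrically in $L_p$, \cref{prop:dict}(c) gives a $C_1Q$-Lipschitz extension $F:\ell_2^d\to\ell_p^M$ of $f|_T$. Comparing with the nearest point of $T$ gives
\[
\|F(x)-f(x)\|_p\le CQ\big(1+\dist(x,T)\big)\le CQ\big(2+(|x|-\sqrt d)_+\big).
\]

\textbf{(3) A steep coordinate.} Let $\zeta$ be a standard Gaussian vector in $\R^d$. Since $\tau\le1$, Gaussian concentration gives $\E\|F(\tau\zeta)-f(\tau\zeta)\|_p^p\le(CQ)^p$. Hence for some $j$,
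\[
\big(\E|F_j(\tau\zeta)-f_j(\tau\zeta)|^p\big)^{1/p}\le CQM^{-1/p}\le CQ\tau .
\]
Put $\zeta_*=\langle\xi_j,\zeta\rangle$. Gaussian integration by parts gives
\[
\E[F_j(\tau\zeta)\zeta_*]\le\tau C_1Q,\qquad\E[f_j(\tau\zeta)\zeta_*]=\tau Q_0\,\mathbb P(|\zeta_*|\le1)\ge\tau Q_0/2 .
\]
By H\"older's inequality these two expectations differ by at most $CQ\tau$. Therefore $Q_0\le CQ$.
\end{proof}

\section{Proofs from \Cref{sec:ext}}\label{app:B}

\subsection{Proof of the martingale inequality}

\begin{proof}[Proof of \cref{lem:mart}]
\textbf{(1) The case where $A$ is the whole space.} We prove the stronger estimate
\begin{equation}\label{eq:square}
\sum_{s=1}^t\E\|\Delta_s\Theta\|_r^2\le C\lambda^{2\gamma_r}.
\end{equation}
For $r\le2$ this is martingale cotype $2$ of $\ell_r$ \cite{Pis}: every $\ell_r$-valued martingale satisfies $\sum_s\E\|M_s-M_{s-1}\|_r^2\le C\,\E\|M_t\|_r^2$.

Let $r>2$. Condition on an atom of $\cF_0$, and let $\theta_1,\dots,\theta_n$ be the values of $\Theta$ on it, so that $n\le e^\lambda$. For a probability vector $\alpha\in\R^n$ and a coordinate $j$, put
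\[
x_j=\sum_i\alpha_i\theta_{ij},\qquad y_j=\sum_i\alpha_i\theta_{ij}^2,
\]
and define
\[
\Psi(\alpha)=\lambda^{-2/r}\sum_i\alpha_i\log\alpha_i+\lambda^{1-2/r}\sum_j(x_j^2+y_j)^{r/2}.
\]
The first sum lies in $[-\lambda,0]$. The second lies in $[0,2^{r/2}]$, because $x_j^2\le y_j$ and $\sum_jy_j^{r/2}\le\sum_i\alpha_i\|\theta_i\|_r^r\le1$. So the oscillation of $\Psi$ on the simplex is at most $C\lambda^{1-2/r}$.

Let $\alpha$ lie in the relative interior of a face of the simplex, and let $\beta$ be a direction parallel to that face. Coordinates with $y_j=0$ vanish on the whole face and can be ignored. Summing over $i$ in the support of $\alpha$, put
\[
\dot x=\sum_i\beta_i\theta_i,\qquad\mathcal I=\sum_i\frac{\beta_i^2}{\alpha_i},\qquad\mathcal J=\sum_jy_j^{r/2-1}\dot x_j^2 .
\]
In the direction $\beta$, the function $x_j^2+y_j$ has second derivative $2\dot x_j^2$. Since $v\mapsto v^{r/2}$ is increasing and convex, the second derivative of $(x_j^2+y_j)^{r/2}$ is at least $y_j^{r/2-1}\dot x_j^2$. Thus
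\[
\partial_\beta^2\Psi\ge\lambda^{-2/r}\mathcal I+\lambda^{1-2/r}\mathcal J .
\]
The Cauchy--Schwarz inequality gives $\dot x_j^2\le\mathcal Iy_j$, and so $\|\dot x\|_r^r\le\mathcal I^{r/2-1}\mathcal J$. By the weighted arithmetic--geometric mean inequality,
\begin{equation}\label{eq:hess}
\|\dot x\|_r^2\le\mathcal I^{1-2/r}\mathcal J^{2/r}
=\big(\lambda^{-2/r}\mathcal I\big)^{1-2/r}\big(\lambda^{1-2/r}\mathcal J\big)^{2/r}\le\partial_\beta^2\Psi .
\end{equation}

Let $\alpha^s$ be the conditional law of $\Theta$ given $\cF_s$. This is a martingale, and the support of $\alpha^s$ is contained in that of $\alpha^{s-1}$. The segment from $\alpha^{s-1}$ to $\alpha^s$ therefore stays in the relative interior of one face, except possibly at its endpoint $\alpha^s$, where $\Psi$ is continuous. Apply Taylor's formula and \eqref{eq:hess} along this segment. The first-order term has conditional mean zero, so
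\[
\tfrac12\E\|\Delta_s\Theta\|_r^2\le\E\Psi(\alpha^s)-\E\Psi(\alpha^{s-1}).
\]
Summing over $s$ proves \eqref{eq:square}.

\textbf{(2) General $A$.} Let $\E_A$ denote expectation conditioned on $A$. Put $b_s=\mathbb P(A|\cF_s)$ and $M_s=\E_A[\Theta|\cF_s]$, with $M_s=0$ where $b_s=0$. Then $\E[\Theta|\cF_s]=b_sM_s$ and $\|M_s\|_r\le1$, so
\[
\|\Delta_s\Theta\|_r\le b_s\|M_s-M_{s-1}\|_r+|b_s-b_{s-1}| .
\]
The first term has expectation $\pi\E_A\|M_s-M_{s-1}\|_r$. By \eqref{eq:square} under the conditioned measure and Cauchy--Schwarz, these expectations sum to at most $C\pi\sqrt t\,\lambda^{\gamma_r}$.

For the second term, let $\psi(b)=b\log b$. Between $b_{s-1}$ and $b_s$ we have $\psi''\ge1/(b_s+b_{s-1})$. Taylor's formula and Jensen's inequality give, with $0/0=0$,
\[
\sum_s\E\frac{(b_s-b_{s-1})^2}{b_s+b_{s-1}}\le2\big(\E\psi(b_t)-\E\psi(b_0)\big)\le2\pi\log(1/\pi).
\]
Since $\sum_s\E(b_s+b_{s-1})=2t\pi$, Cauchy--Schwarz yields $\sum_s\E|b_s-b_{s-1}|\le2\pi\sqrt{t\log(1/\pi)}$.
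\end{proof}

\subsection{Proof of the single-scale estimate}

\begin{proof}[Proof of \cref{prop:single}]
Put $t=\lfloor\epsilon^{-2}\Lambda^{-2\gamma_{p'}}\rfloor$. Since $\gamma_{p'}<1/2$, we have $t\ge1$ and
\begin{equation}\label{eq:t}
\tfrac12\Lambda^{-\gamma_{p'}}\le\epsilon\sqrt t\le\Lambda^{-\gamma_{p'}} .
\end{equation}
Let $\cF_s$ be generated by $Z_0,\dots,Z_s$.

\textbf{(1) The walk moves a bounded distance.} Fix $1\le u\le t$ and let $D_u=\|\sigma(Z_u)-\sigma(Z_0)\|_p$. Let $A_0=\{D_u\le1\}$ and $A_j=\{2^{j-1}<D_u\le2^j\}$ for $j\ge1$, and put $\pi_j=\mathbb P(A_j)$. We claim that
\begin{equation}\label{eq:tail}
\pi_j\le C\exp(-c4^j).
\end{equation}

Let $\delta(x)=\E[Z_1-Z_0\mid Z_0=x]$. For $1\le s\le u$ define
\[
\xi_s=Z_s-Z_{s-1}-\delta(Z_{s-1}),\qquad\xi_s'=Z_{s-1}-Z_s-\delta(Z_s).
\]
These vectors have norm at most $2\epsilon$. The $\xi_s$ are martingale differences for the chain. By reversibility, the $\xi_s'$ are martingale differences for the reversed chain $Z_u,\dots,Z_0$. Summing them gives
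\begin{equation}\label{eq:fb}
2(Z_u-Z_0)=\sum_s\xi_s-\sum_s\xi_s'+\delta(Z_0)-\delta(Z_u).
\end{equation}

Fix $j\ge1$ with $\pi_j>0$. For each pair of distinct points of $N$, choose a unit vector of $\ell_{p'}$ that norms their difference. Let $\Theta$ be the vector chosen for $\sigma(Z_u)-\sigma(Z_0)$ on $A_j$, and zero elsewhere. By \eqref{eq:growth}, $\Theta$ takes at most $\exp(2^j\Lambda)$ values on $A_j$ once $Z_0$ is given. The same holds once $Z_u$ is given. Since $\E\langle\Theta,\xi_s\rangle=\E\langle\Delta_s\Theta,\xi_s\rangle$, \cref{lem:mart} in $\ell_{p'}$ and \eqref{eq:t} give
\[
\Big|\E\Big\langle\Theta,\sum_s\xi_s\Big\rangle\Big|
\le C\epsilon\sqrt t\,\pi_j\Big((2^j\Lambda)^{\gamma_{p'}}+\sqrt{\log(1/\pi_j)}\Big)
\le C\pi_j\Big(2^{j/2}+\sqrt{\log(1/\pi_j)}\Big).
\]
The reversed filtration gives the same bound for $\sum_s\xi_s'$. On the other hand, $\langle\Theta,Z_u-Z_0\rangle\ge2^{j-1}-8$ on $A_j$. Pairing \eqref{eq:fb} with $\Theta$, taking expectations and dividing by $\pi_j$, we obtain
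\[
2^j\le C2^{j/2}+C\sqrt{\log(1/\pi_j)} .
\]
This proves \eqref{eq:tail}. In particular $\E D_u\le C$, and so
\begin{equation}\label{eq:err}
\E\|P^ug(Z_0)-g(Z_0)\|_r\le\E\|g(Z_u)-g(Z_0)\|_r\le C\qquad(0\le u\le t).
\end{equation}

\textbf{(2) The diffused labels have small gradient.} Take the events $A_j$ for $u=t$, and let $\Theta=g(Z_t)-g(Z_0)$. On $A_j$ this vector has norm at most $2^j$, and it takes at most $\exp(2^j\Lambda)$ values once $Z_0$ is given. Apply \cref{lem:mart} in $\ell_r$ to each $2^{-j}\Theta\mathbf 1_{A_j}$ with $\pi_j>0$. By \eqref{eq:tail},
\[
\sum_{s=1}^t\E\|\Delta_s\Theta\|_r\le C\sqrt t\sum_{j}2^j\pi_j\Big((2^j\Lambda)^{\gamma_r}+\sqrt{\log(1/\pi_j)}\Big)\le C\sqrt t\,\Lambda^{\gamma_r}.
\]
The Markov property gives $\Delta_s\Theta=P^{t-s}g(Z_s)-P^{t-s+1}g(Z_{s-1})$. By stationarity and averaging over $s$, there is $0\le u<t$ such that $F=P^ug$ satisfies
\[
\E\|F(Z_1)-PF(Z_0)\|_r\le C\Lambda^{\gamma_r}/\sqrt t\le C\Lambda^\gamma\epsilon .
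\]
Since $P(x,x)\ge1/2$, we have $\E\|F(Z_0)-PF(Z_0)\|_r\le2\,\E\|F(Z_1)-PF(Z_0)\|_r$. The triangle inequality now gives the gradient bound, and \eqref{eq:err} gives the other bound.
\end{proof}

\subsection{Proof of the extension theorem}

\begin{proof}[Proof of \cref{thm:ext}]
We may assume $|T|\ge2$. Fix a finite set $V\supseteq T$ in $\ell_p$ and positive weights $m_{uv}$ on its pairs. By \cref{lem:sep} with $s=1$, it suffices to find an extension $F:V\to\conv f(T)$ with
\begin{equation}\label{eq:goal}
\sum m_{uv}\|F(u)-F(v)\|_r\le C\kappa(k)^\gamma\sum m_{uv}\|u-v\|_p .
\end{equation}
Put
\[
L=1+\Big\lfloor\frac\gamma4\log_2\log k\Big\rfloor,\qquad\Lambda=\frac{4\log k}{L}\ge1 .
\]
Then $4^L\le4(\log k)^{\gamma/2}$, and $L\ge c\log\log k$ if $\gamma>0$. In all cases,
\begin{equation}\label{eq:param}
\Lambda^\gamma+4^L\le C\kappa(k)^\gamma .
\end{equation}

\textbf{(1) Good scales.} For $z\in T$ and $i\in\mathbb Z$ let
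\[
a_i(z)=\log\frac{|T\cap B(z,2^i)|}{|T\cap B(z,2^{i-1})|},\qquad
T_i=\Big\{z\in T:\sum_{j\ge0}2^{-j}a_{i+j}(z)\le\Lambda\Big\}.
\]
Since $\sum_ia_i(z)\le\log k$, each terminal lies outside $T_i$ for at most $2\log k/\Lambda=L/2$ values of $i$. For $z\in T_i$ and $j\ge0$,
\begin{equation}\label{eq:good}
|T\cap B(z,2^{i+j})|\le\exp(2^j\Lambda)\,|T\cap B(z,2^{i-1})| .
\end{equation}
Let $N_i\subseteq T_i$ be a maximal set with pairwise distances greater than $2^i$, and fix $z\in N_i$. As $z'$ ranges over $N_i\cap B(z,2^{i+j})$, the balls $B(z',2^{i-1})$ are disjoint, and
\[
B(z',2^{i-1})\subseteq B(z,2^{i+j+1})\subseteq B(z',2^{i+j+2}).
\]
By \eqref{eq:good}, each small ball contains at least a fraction $\exp(-2^{j+2}\Lambda)$ of the terminals in the middle ball. Hence $2^{-i}N_i$ satisfies \eqref{eq:growth} with $4\Lambda$ in place of $\Lambda$.

\textbf{(2) A partition of unity.} Choose $\eta>0$ such that $2^{L+5}\eta$ is less than the distance between any two terminals. Let $[v]=\min\{1,\max\{0,v\}\}$, and define
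\[
\rho(x)=\max\{\eta,\dist(x,T)\},\qquad\rho_i(x)=\max\{\eta,\dist(x,T_i)\},
\]
\[
\omega_i(x)=\big[2-2^{-i}\rho_i(x)\big]\cdot\big[2^{L+1-i}\rho(x)-1\big],
\]
with $\omega_i=0$ if $T_i$ is empty. The function $\omega_i$ is $2^{L+2-i}$-Lipschitz. Since $\rho\le\rho_i$,
\begin{equation}\label{eq:supp}
\omega_i(x)>0\quad\Longrightarrow\quad\rho(x)/2<2^i<2^{L+1}\rho(x)\ \text{ and }\ \dist(x,T_i)<2^{i+1}.
\end{equation}
If $\rho(x)\le2^i\le2^L\rho(x)$ and a fixed nearest terminal to $x$ lies in $T_i$, then $\omega_i(x)=1$. At least $L/2$ values of $i$ meet these conditions, so $W(x)=\sum_i\omega_i(x)\ge L/2$. Put $\chi_i=\omega_i/W$. Then $\sum_i\chi_i=1$ and $0\le\chi_i\le2/L$.

\textbf{(3) Short edges.} Choose $\epsilon>0$ smaller than $\eta/(4\sqrt\Lambda)$ and smaller than every distance in $V$. Cut each segment $[u,v]$, for distinct $u,v\in V$, into $\lceil\|u-v\|_p/\epsilon\rceil$ equal pieces. Call these pieces \emph{edges}, and give each the weight $m_{uv}$. Their total weight $M$ satisfies
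\begin{equation}\label{eq:mass}
\epsilon M\le2\sum m_{uv}\|u-v\|_p .
\end{equation}

Call $i$ \emph{active} for the edge $\{x,y\}$ if $\omega_i(x)+\omega_i(y)>0$. The ratio $\rho(y)/\rho(x)$ lies in $[1/2,2]$, so by \eqref{eq:supp} every active $i$ satisfies
\[
\rho(x)/4<2^i<2^{L+2}\rho(x).
\]
In particular an edge has at most $L+4$ active scales. Summing the Lipschitz bounds over them gives $\sum_l|\omega_l(x)-\omega_l(y)|\le2^{L+5}\epsilon/\rho(x)$. Hence, for every active $i$,
\begin{equation}\label{eq:chi}
|\chi_i(x)-\chi_i(y)|\le\frac{2}{W(x)}\sum_l|\omega_l(x)-\omega_l(y)|\le\frac{C4^L}{L}\,\epsilon\,2^{-i}.
\end{equation}

\textbf{(4) Diffusion at each scale.} Let $E_i$ be the set of edges for which $i$ is active, let $M_i$ be their total weight, and let $S_i$ be the set of their endpoints. Then
\begin{equation}\label{eq:overlap}
\sum_iM_i\le(L+4)M .
\end{equation}
Suppose that $E_i$ is nonempty, so that $2^i>\eta/2\ge\epsilon$. For $x\in S_i$ let $\sigma_i(x)$ be a nearest point of $N_i$. By \eqref{eq:supp} and the maximality of $N_i$, we have $\|x-\sigma_i(x)\|_p\le4\cdot2^i$. Put $g_i=f\circ\sigma_i$.

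Consider the walk on the weighted graph $(S_i,E_i)$ that stays put with probability $1/2$, and otherwise follows an incident edge chosen in proportion to its weight. Start it from the measure proportional to the weighted degree, so that it is stationary and reversible. After we rescale the source and the target by $2^{-i}$, its steps have length at most $\epsilon2^{-i}\le(4\Lambda)^{-1/2}$. So \cref{prop:single} applies. It gives a map $F_i:S_i\to\conv f(T)$, obtained by diffusing $g_i$, such that
\begin{align}
\sum_{e=\{x,y\}\in E_i}m_e\|F_i(x)-F_i(y)\|_r&\le C\Lambda^\gamma\epsilon M_i,\label{eq:Fi1}\\
\sum_{e=\{x,y\}\in E_i}m_e\big(\|F_i(x)-g_i(x)\|_r+\|F_i(y)-g_i(y)\|_r\big)&\le C2^iM_i .\label{eq:Fi2}
\end{align}

\textbf{(5) Gluing.} For each endpoint $x$ of an edge, define
\[
F(x)=\sum_i\chi_i(x)F_i(x)\in\conv f(T).
\]
This is well defined because $\chi_i(x)>0$ implies $x\in S_i$.

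We first check that $F$ extends $f$. If $x\in T$ and $\chi_i(x)>0$, then $2^i<2^{L+1}\eta$. The values of $\sigma_i$ at the two ends of an edge of $E_i$ are within distance $9\cdot2^i<2^{L+5}\eta$, so they coincide. For the same reason $\sigma_i(x)=x$. Thus $g_i$ equals $f(x)$ on the component of $x$, and $F_i(x)=f(x)$. Therefore $F(x)=f(x)$.

Now let $\{x,y\}$ be an edge, and let $z$ be a terminal nearest to $y$. With sums over the active scales,
\[
F(x)-F(y)=\sum_i\chi_i(x)\big(F_i(x)-F_i(y)\big)+\sum_i\big(\chi_i(x)-\chi_i(y)\big)\big(F_i(y)-f(z)\big).
\]
Both $z$ and $\sigma_i(y)$ are within $4\cdot2^i$ of $y$, so
\[
\|F_i(y)-f(z)\|_r\le\|F_i(y)-g_i(y)\|_r+8\cdot2^i .
\]
Multiply by the edge weights and sum over all edges. Use $\chi_i\le2/L$ and \eqref{eq:Fi1} for the first sum, and use \eqref{eq:chi} and \eqref{eq:Fi2} for the second. With \eqref{eq:overlap}, this gives
\[
\sum_{e=\{x,y\}}m_e\|F(x)-F(y)\|_r\le\frac{C(\Lambda^\gamma+4^L)}{L}\,\epsilon\sum_iM_i\le C(\Lambda^\gamma+4^L)\,\epsilon M .
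\]
By the triangle inequality along each segment, the left-hand side is at least the left-hand side of \eqref{eq:goal}. Now \eqref{eq:param} and \eqref{eq:mass} give \eqref{eq:goal}.
\end{proof}

\end{document}
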